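# A Short Proof of the Exponential Gap for Graph Coloring with Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Hoeve showed that, for suitable graphs and vertex orderings, iterative refinement can find the chromatic number with a relaxed decision diagram that is exponentially smaller than the exact one. We give a short proof directly from the definitions. On a subdivided star with $2m+1$ vertices, ordered from the center outward, every exact diagram has at least $2^m$ nodes, whereas the basic refinement procedure adds one node at a time and stops at $3m+2$ nodes. The proof involves no favorable choice of flows or path decompositions, because all runs on this instance build the same diagrams.

**Keywords** Graph coloring · Decision diagrams · Column elimination

## 1 Introduction

To color a graph is to partition its vertices into independent sets. Column generation methods look for a smallest such partition by producing independent sets as they are needed [7]. Van Hoeve [5] proposed to work in the opposite direction: store all vertex subsets in a decision diagram, select a partition by a network flow, and refine the diagram whenever a selected set contains an edge. Brand and Held [3] related the flow model to the fractional chromatic number, and Karahalios and van Hoeve [6] extended the method to other integer programs under the name column elimination.

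The main theoretical argument for the method is [5, Theorem 7]. It asserts that there is a family of $n$-vertex graphs, with vertex orderings, on which refinement can finish with a diagram of size $O(n)$, although the exact diagram for the same ordering has size $2^{\Omega(n)}$. The proof in [5], the only one we know of, uses a path in which every third vertex is moved to the front. It counts $2^{\lfloor n/3\rfloor}$ states in the exact diagram and then exhibits a favorable flow and a favorable decomposition in a relaxed one.

We keep from [5] the plan of using a tree whose exact diagram has a wide layer. Our lower bound on that layer is the standard one for a matching whose two sides are read one after the other. It goes back to Bryant [4], and general forms are given by Bova and Slivovsky [2, Theorem 6] and Razgon [8, Theorem 2].

**Contributions.** The new step is to put a star in front of the matching. The relaxed diagram then always has a single 1-arc per layer, so the next conflict can be read off without solving the flow problem, and no edge of the matching is ever separated. This gives 1) a proof that needs no auxiliary results, 2) a conclusion that holds for every run of the basic procedure [5, Algorithm 3] on these instances, and 3) the exponent $\lfloor (n-1)/2\rfloor$ in place of $\lfloor n/3\rfloor$. Sections 2 and 3 only recall definitions from [5]. The entire proof is in Section 4.1.

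## 2 Decision Diagrams

### 2.1 Definitions

Let $G=(V,E)$ be a graph with ordered vertices $1,\dots,n$, and let $N_j$ be the neighborhood of $j$. A *decision diagram* is a directed graph whose nodes lie in layers $1,\dots,n+1$. The first layer consists of the root $r$ and the last of the terminal $t$. Arcs lead from one layer to the next and are labeled 0 or 1, and a node has at most one outgoing arc with each label. The *size* of a diagram is its number of nodes.

By a *path* we mean an $r$-$t$ path. It *selects* vertex $j$ if it leaves layer $j$ by a 1-arc. A diagram is *relaxed* if every independent set is selected by some path, and *exact* if, in addition, no other set is. A *conflict* of a path is an edge $(j,k)$, $j<k$, with both ends selected. The *first* conflict is the one with smallest $k$ and, subject to that, smallest $j$.

### 2.2 Separating a Conflict

During refinement, each node $u$ carries a *state* $S(u)\subseteq V$. The initial diagram $D_0$ has one node in each layer $j$, with state $\{j,\dots,n\}$, and consecutive nodes are joined by both a 0-arc and a 1-arc. Conflicts are removed as follows [5, Algorithm 1].

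**Algorithm 1: Separation.** The input is a path, with node $u_h$ and outgoing label $l_h$ in layer $h$, and its first conflict $(j,k)$. For $h=j,\dots,k-1$:

1. Set $S=S(u_h)\setminus\{h\}$. If $l_h=1$, also remove $N_h$ from $S$.
2. If layer $h+1$ has no node with state $S$, add one. Give it a copy of the 0-arc leaving $u_{h+1}$ and, only if $h+1\in S$, a copy of the 1-arc leaving $u_{h+1}$.
3. Let $u_{h+1}$ now denote the node with state $S$ in layer $h+1$, and redirect the $l_h$-arc of $u_h$ to it.

## 3 Iterative Refinement Procedure

The model $(F)$ asks for an $r$-$t$ flow of minimum value, with arc flows in $\{0,\dots,n\}$, such that the 1-arcs leaving each layer $j\le n$ carry exactly one unit in total. A feasible flow of value $q$ is thus a sum of $q$ paths that together select each vertex once. The procedure alternates between solving $(F)$ and separating [5, Algorithms 2 and 3].

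**Algorithm 2: Iterative refinement.** Start with $D_0$.

1. Take any optimal solution of $(F)$ on the current diagram, and let $q$ be its value.
2. Do the following $q$ times. Trace a path from $r$, taking the 1-arc of the current node if there is one that carries flow, and the 0-arc otherwise. If the path has a conflict, separate its first conflict and go back to step 1. If not, subtract one unit of flow along the path.
3. Return $q$. The traced paths give the color classes.

## 4 Size of Exact and Relaxed Diagrams

### 4.1 The Exponential Gap

For $m\ge1$, let $G_m$ be the subdivided star with vertices

$$a,\quad b_1,\dots,b_m,\quad c_1,\dots,c_m,$$

in this order, and edges $(a,b_i)$ and $(b_i,c_i)$ for $i=1,\dots,m$. Write $B=\{b_1,\dots,b_m\}$ and $C=\{c_1,\dots,c_m\}$.

*Example 1* On $G_2$, the procedure separates $(a,b_1)$ and then $(a,b_2)$. Each separation adds one node to the upper branch in Figure 1. The paths traced next select $\{a,c_1,c_2\}$ and $\{b_1,b_2\}$, and the procedure stops.

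```
layer    a        b1       b2       c1       c2

         +---1--> o ---0-> o ---0---+
         |                          v
         r ---0-> o =====> o =====> o =====> o =====> t
```

**Fig. 1** The final diagram for $G_2$. A double arrow stands for a 0-arc together with a 1-arc.

The same happens for every $m$.

**Theorem 1** *For the graph $G_m$ with the ordering above:*

*(i) every exact diagram has at least $2^m$ nodes;*

*(ii) every run of Algorithm 2 returns the chromatic number 2 with a relaxed diagram of $3m+2$ nodes.*

*Proof* (i) For each $I\subseteq\{1,\dots,m\}$, take the path that selects the independent set $\{b_i: i\in I\}\cup\{c_i: i\notin I\}$. Suppose that the paths for $I$ and $J$ meet in the layer of $c_1$, and that $i\in I\setminus J$. Switching there from the first path to the second selects both $b_i$ and $c_i$, contradicting exactness. So this layer has at least $2^m$ nodes.

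(ii) For $1\le i\le m$, obtain $D_i$ from $D_0$ by replacing the 1-arc of the root with a *detour* labeled $1,0,\dots,0$. The detour passes through $i$ new nodes with state $C$, in the layers of $b_1,\dots,b_i$, and then rejoins $D_0$. Only sets containing an edge $(a,b_h)$ are lost, so $D_i$ is relaxed.

Suppose that the current diagram is $D_i$, where $0\le i\le m$. The layer of each vertex has just one 1-arc, so every 1-arc carries flow. The first traced path therefore selects $V\setminus\{b_1,\dots,b_i\}$.

If $i<m$, its first conflict is $(a,b_{i+1})$. Separation follows the labels $1,0,\dots,0$ from the root and computes the state $V\setminus(\{a\}\cup B)=C$ at every step. It finds this state on the detour, but not in the layer of $b_{i+1}$. There it adds a node, which gets no 1-arc since $b_{i+1}\notin C$. The result is $D_{i+1}$.

The procedure thus reaches $D_m$, which has $(2m+2)+m$ nodes. Now the first path selects $V\setminus B$, leaving only $B$ for the others. Both sets are independent, so the procedure stops. It returns 2, because $D_m$ has paths for $V\setminus B$ and $B$ but none for $V$. □

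Since $G_m$ has $n=2m+1$ vertices and $2m$ edges, the gap is exponential in the size of the graph, which proves [5, Theorem 7]. For even $n$, append an isolated vertex and count it in $C$. The proof is unchanged, apart from one more node in the relaxed diagram.

### 4.2 Comparison with the Earlier Proof

The observations in this section are not needed for Theorem 1.

*Ingredients.* The proof in [5] rests on the characterization of equivalent nodes by their states [1], and on general facts about the soundness and growth of separation and the validity of the flow bound [5, Lemmas 1, 2 and 4, Corollary 1]. None of these is used above, nor is the general termination theorem for the procedure.

*Choices.* The proof in [5] stops after one separation, on the grounds that some optimal flow then has some conflict-free decomposition. If the decomposition may be chosen freely, our proof can also stop at $D_1$, with the paths for $V\setminus B$ and $B$.

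The tracing rule of the procedure, however, does not find that decomposition on the path graph $1,2,\dots,n$ of [5] when $n\ge9$. The ordering there begins with $1,4,7$, so the first conflict occurs no later than the earliest of the vertices $2,3,5,6$. One of the edges $\{2,3\}$ and $\{5,6\}$ therefore lies entirely in layers that the first separation leaves untouched, and the next traced path selects both of its ends. Theorem 1 holds with the tracing rule as specified.

*Bounds.* Both sizes in Theorem 1 are best possible up to constant factors. Any diagram for a graph with $n=2m+1$ vertices has at least $2m+2$ nodes. Conversely, for any such graph and any ordering, top-down compilation [1] gives an exact diagram whose nodes in layer $j+1$ are distinct subsets of $\{j+1,\dots,n\}$, each determined by a subset of $\{1,\dots,j\}$. Its size is at most $\sum_{j=0}^{n}\min(2^j,2^{n-j})<2^{m+2}$.

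## 5 Conclusion

On a subdivided star ordered from the center outward, the matching edges make the exact diagram exponentially large, while iterative refinement separates only the edges at the center, at a cost of one node each. As in [5, Theorem 7], the comparison is for one common ordering and for the basic procedure. We make no claim about the covering and linear programming variants used in the implementation of [5].
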